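# Kernels on Products of Irregular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Cartesian product of two regular graphs, a polynomial of degree $p$ in the normalized Laplacian is a sum of $p+1$ Kronecker products, and the diffusion kernel is a single one. We determine the worst case cost of dropping regularity. If the factors have $q\ge2$ distinct degrees, every polynomial of large degree $p$ takes $\Theta(q^3p^2)$ terms. For factors of degree at most a fixed $d\ge6$ and operator norm error $\epsilon$, the diffusion and inverse cosine kernels take $\Theta((\log\frac1\epsilon/\log\log\frac1\epsilon)^2)$ terms and the regularized Laplacian takes $\Theta(\log\frac1\epsilon)$. The hardest monotone kernels of noninteger smoothness $\nu>1$ take $\Theta(\epsilon^{-2/\nu})$. For the unnormalized Laplacian of a direct product, the diffusion and regularized Laplacian kernels take exponentially many terms in their degree of approximation.

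## 1 Introduction

Many discrete input spaces are products: pairs of users and items, sensors observed over time, or settings of several categorical variables. The graph describing such a space is much larger than its factors. One would therefore like to assemble a kernel on it from quantities computed on each factor separately.

Kondor and Lafferty [2002] observed that the diffusion kernel of the unnormalized Laplacian factorizes over Cartesian products. Building on work of Chung and Yau [2000] and Ellis [2002] on Green's functions, Smola and Kondor [2003, Section 4] obtained expansions

$$K((i,i'),(j,j'))=\sum_{l=1}^M k_l(i,j)\,k'_l(i',j') \tag{1}$$

for kernels $K=r^{-1}(\tilde L)$ of the normalized Laplacian. Their theorems assume regular factors, so that $\tilde L$ is a Kronecker sum. Functions of Kronecker sums are well understood [Grasedyck, 2004, Benzi and Simoncini, 2017], and later applications commonly take such a sum as their operator [Oh et al., 2019, Erb, 2020]. As Erb points out, it is in general not the normalized Laplacian of the product. For the unnormalized Laplacian of a direct product, Sayama [2016] and Bašić et al. [2021] give estimates of the spectrum. We know of no earlier determination of $M$ in either setting.

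In this paper we show that (1) survives for irregular factors, and we find how many terms it needs. Multiplying out a polynomial in $\tilde L$ gives exponentially many, since the degree and adjacency matrices of a factor no longer commute. It turns out that these collapse to quadratically many, and in general to no fewer. The table gives the worst case $M$ for Cartesian products of two graphs of degree at most a fixed $d\ge6$. Here $\epsilon$ is the error in operator norm and $\ell=\log(1/\epsilon)$.

| Kernel | Regular factors, at most | Arbitrary factors |
|---|---|---|
| $p$-step random walk, $\epsilon=0$ | $p+1$ | $\Theta(p^2)$ |
| Regularized Laplacian | $O(\ell)$ | $\Theta(\ell)$ |
| Diffusion | $1$ | $\Theta((\ell/\log\ell)^2)$ |
| Inverse cosine | $2$ | $\Theta((\ell/\log\ell)^2)$ |
| Hardest monotone $C^\nu$ kernel, noninteger $\nu>1$ | $O(\epsilon^{-1/\nu})$ | $\Theta(\epsilon^{-2/\nu})$ |

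Thus diffusion, the cheapest kernel on regular factors, becomes more expensive than the regularized Laplacian. Each lower bound in the table holds already for connected graphs with two distinct degrees.

**Outline of the Paper:** Section 2 fixes notation. Section 3 proves the composition theorems and settles the polynomial case. Section 4 gives the lower bounds for approximate expansions, and Section 5 treats direct products.

## 2 Laplace Operators on Products

Graphs are finite, undirected and without isolated vertices. They are unweighted unless stated otherwise. Let $G,G'$ have adjacency matrices $W,W'$ and degree matrices $D,D'$. The **Cartesian product** $G\square G'$ has adjacency and degree matrices

$$\mathcal W=W\otimes I+I\otimes W',\qquad \mathcal D=D\otimes I+I\otimes D'.$$

Its normalized Laplacian is $\tilde L=I-\tilde W$, where $\tilde W=\mathcal D^{-1/2}\mathcal W\mathcal D^{-1/2}$. We write a kernel as $K=r^{-1}(\tilde L)=g(\tilde W)$, with $g(x)=1/r(1-x)$ continuous on $[-1,1]$. The first four kernels in the table are

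$$(\beta I-\tilde L)^p,\qquad (I+\sigma^2\tilde L)^{-1},\qquad \exp(-\sigma^2\tilde L/2),\qquad \cos(\pi\tilde L/4),$$

with $\beta\ge2$ and $\sigma>0$ fixed.

**Definition 1 (Number of Terms).** *Let $\operatorname{rk}_\epsilon K$ be the least $M$ for which there are matrices $A_l,B_l$ on the two factors with $\|K-\sum_{l=1}^MA_l\otimes B_l\|\le\epsilon$. For fixed $d\ge6$, let $M_\epsilon(g)$ be the supremum of $\operatorname{rk}_\epsilon g(\tilde W)$ over factors of degree at most $d$. Let $N_\epsilon(g)$ be the least degree of a polynomial within $\epsilon$ of $g$ on $[-1,1]$.*

The $A_l$ and $B_l$ are arbitrary and may depend on both graphs. For regular factors, $\tilde W$ is a multiple of $\mathcal W$, and sorting a polynomial by powers of $W$ gives $\operatorname{rk}_\epsilon K\le N_\epsilon(g)+1$. The same count applies, for all factors, to the unnormalized Laplacian $\mathcal D-\mathcal W$.

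We will repeatedly recover the coefficients of a polynomial from its values.

**Lemma 1 (Interpolation).** *Let $J\ge1$ and let $z_0<\dots<z_J$ lie in $[-\eta,\eta]$, with gaps at least $\eta/(4J)$. For $0\le a\le J$ there are weights $w_{a,i}$ with $\sum_i|w_{a,i}|\le44^J\eta^{-a}$ such that $\sum_iw_{a,i}P(z_i)$ is the coefficient of $z^a$ in every polynomial $P$ of degree at most $J$.*

**Proof** Scale to $\eta=1$. The numerator of the $i$-th Lagrange polynomial has coefficients of modulus at most $2^J$. Its denominator has modulus at least $i!(J-i)!(4J)^{-J}$. Summing over $i$ gives at most $(16J)^J/J!\le(16e)^J\le44^J$. ■

## 3 Composition Theorems

### 3.1 Walks and Degrees

A *word* $\omega=\omega_0\cdots\omega_a$ is a sequence of degrees, and $|\omega|=a$ is its number of steps. Let $P_\delta$ project onto the vertices of degree $\delta$, and put

$$W_\omega=P_{\omega_0}WP_{\omega_1}W\cdots WP_{\omega_a}.$$

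The entries of $W_\omega$ count the walks along which the degrees spell $\omega$. Let $\phi_\omega\in L_2(0,\infty)$ be the convolution of the functions $e^{-\omega_0t},\dots,e^{-\omega_at}$. Its Laplace transform is $\prod_i(s+\omega_i)^{-1}$.

**Theorem 1 (Walk Expansion).** *If $g(x)=\sum_jc_jx^j$ is a polynomial, then*

$$g(\tilde W)=\sum_{\omega,\omega'}\Gamma(\omega,\omega')\,W_\omega\otimes W'_{\omega'}, \tag{2}$$

*where, for $|\omega|=a$ and $|\omega'|=b$,*

$$\Gamma(\omega,\omega')=c_{a+b}\sqrt{(\omega_0+\omega'_0)(\omega_a+\omega'_b)}\;\langle\phi_\omega,\phi_{\omega'}\rangle. \tag{3}$$

*This holds for arbitrary symmetric $W,W'$ and positive diagonal $D,D'$.*

**Proof** Although $\tilde W$ is not a Kronecker sum, $\mathcal D-z\mathcal W$ is one for every $z$. This is the starting point of two-parameter spectral theory [Atkinson, 1972]. For small real $z$, the usual integral for its inverse (see Grasedyck [2004]) gives

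$$(I-z\tilde W)^{-1}=\mathcal D^{1/2}\left[\int_0^\infty e^{-t(D-zW)}\otimes e^{-t(D'-zW')}\,dt\right]\mathcal D^{1/2}. \tag{4}$$

Iterating Duhamel's formula yields $e^{-t(D-zW)}=\sum_\omega z^{|\omega|}\phi_\omega(t)W_\omega$. The coefficient of $z^a$ has norm at most $e^{-t\min_iD_{ii}}(t\|W\|)^a/a!$, so for small $z$ we may integrate term by term. The two factors $\mathcal D^{1/2}$ multiply $W_\omega\otimes W'_{\omega'}$ by the square root in (3). Comparing coefficients of $z^j$ proves the claim for $g(x)=x^j$, and linearity does the rest. ■

Convolution is commutative, so $\Gamma$ ignores the order in which a walk meets its interior degrees. This is the source of the collapse.

### 3.2 Polynomial Kernels

**Theorem 2 (Exact Expansions).** *Let $g$ be any polynomial of degree exactly $p$, and let $q\ge2$. If at most $q$ distinct degrees occur in the possibly weighted graphs $G$ and $G'$ together, then*

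$$\operatorname{rk}_0g(\tilde W)\le q^3\left\lfloor (p+2)^2/4\right\rfloor. \tag{5}$$

*There is a connected unweighted graph $G=G'$ with degrees $2,\dots,q+1$ for which*

$$\operatorname{rk}_0g(\tilde W)\ge\frac{q^2(q-1)^2}{4(q+1)}\,p^2-\frac32q^3p. \tag{6}$$

The worst case is therefore $\Theta(q^3p^2)$ for $p\ge40$. It is asymptotic to $q^3p^2/4$ when both $p$ and $q$ grow.

**Proof** Let $\Delta$ be the set of degrees, and restrict $\Gamma$ to words with at most $p$ steps. By (2), $\operatorname{rk}_0g(\tilde W)\le\operatorname{rank}\Gamma$, with equality if the $W_\omega$ are linearly independent on each factor.

*Upper bound.* Let $V_j$ be the span of the functions $t^ie^{-\delta t}$ with $0\le i\le j$ and $\delta\in\Delta$, and let $V_{-1}=0$. Partial fractions show that $\phi_\omega\in V_{|\omega|}$. Choose an orthonormal basis of each $V_j\ominus V_{j-1}$, which has dimension at most $q$, and write

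$$c_{a+b}\langle\phi_\omega,\phi_{\omega'}\rangle=\sum_\psi\langle\phi_\omega,\psi\rangle\,c_{a+b}\,\langle\psi,\phi_{\omega'}\rangle .$$

A basis function of level $j$ contributes only if $a,b\ge j$ and $a+b\le p$. Its contribution has rank at most $p-2j+1$, the number of admissible values of $a$. The sum therefore has rank at most

$$q\sum_{0\le j\le p/2}(p-2j+1)=q\lfloor(p+2)^2/4\rfloor.$$

The square root in (3) depends on $\omega$ only through its end letters. Entrywise multiplication by it increases the rank by a factor of at most $q^2$, which proves (5).

*The graph.* Let $\Delta=\{2,\dots,q+1\}$. Label a long path by letters of $\Delta$ so that every word with at most $p$ steps occurs on it. Attach pendant edges until each vertex of the path has degree equal to its label. Make each new leaf a corner of a new triangle, so that all added vertices have degree 2 or 3.

If $i,j$ are the ends of an occurrence of $\omega$, that occurrence is the only walk from $i$ to $j$ with at most $|\omega|$ steps. Hence $[W_\omega]_{ij}=1$, while $[W_{\omega'}]_{ij}=0$ for all other words with $|\omega'|\le|\omega|$. Applying this to a longest word in a supposed linear relation shows that the $W_\omega$ are independent.

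*Lower bound.* Divide $\Gamma$ into blocks according to $(a,b)$. Blocks with $a+b>p$ vanish, so its rank is at least the sum of the ranks of the blocks with $a+b=p$.

Put $Q(s)=\prod_{\delta\in\Delta}(s+\delta)$ and identify functions with their Laplace transforms. The words with $n$ letters span the functions $P/Q^n$ with $\deg P\le(q-1)n$. For $n=1$ this is partial fractions, and the general case follows by taking products. Consequently the words with $a\ge1$ steps and end letters $\delta,\delta'$ span all functions

$$\frac{P(s)}{(s+\delta)(s+\delta')Q(s)^{a-1}}\quad\text{that are }O(s^{-a-1})\text{ at infinity.}$$

For $1\le a\le b$, let $Z$ consist of the functions $P/Q^{a-1}$ that are $O(s^{-b-1})$. It has dimension $(q(a-1)-b)_+$. For every choice of end letters, it lies in the spans for both $a$ steps and $b$ steps. By combining rows with the same end letters, and likewise columns, we obtain from block $(a,b)$ the matrix

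$$c_p\,R\otimes R\otimes I_{\dim Z},\qquad R=\big(\sqrt{\delta+\delta'}\big)_{\delta,\delta'\in\Delta}.$$

The matrix $R$ is nonsingular, by an argument of the kind used by Micchelli [1986]. Indeed, $\sqrt u$ is a positive multiple of $\int_0^\infty(1-e^{-tu})t^{-3/2}dt$. For $x\ne0$ with $\sum_\delta x_\delta=0$, the form $x^\top Rx$ is therefore a negative multiple of $\int_0^\infty(\sum_\delta x_\delta e^{-t\delta})^2t^{-3/2}dt>0$. So $R$ has at least $q-1$ negative eigenvalues, and its trace is positive.

The case $a>b$ is symmetric. With $h=(q-1)p/2-q$ we conclude that

$$\operatorname{rank}\Gamma\ge q^2\sum_{a=0}^p\big(h-(q+1)|a-p/2|\big)_+ .$$

If $h\ge0$, the sum is at least the integral of this tent function minus its maximum, that is, $h^2/(q+1)-h$. This implies (6). If $h<0$, the right side of (6) is at most zero. ■

**Corollary 1.** *For every continuous $g$ we have $M_\epsilon(g)\le d^3(N_\epsilon(g)+2)^2/4$.*

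### 3.3 Many Factors and Arbitrary Degrees

If the diagonal scaling is kept outside the sum, the bound need not depend on the number of degrees or the number of factors. We use the following result [Braess and Hackbusch, 2005]: for $\Lambda\ge2$ there is a real exponential sum with $n$ terms such that

$$\Big|\frac1x-\sum_{i=1}^nw_ie^{-t_ix}\Big|\le16\exp\Big(-\frac{\pi^2n}{\log8\Lambda}\Big)\quad\text{on }[1,\Lambda]. \tag{7}$$

**Theorem 3 (Many Factors).** *Let $G_1,\dots,G_k$ be weighted graphs, and let $\kappa$ be the ratio of the largest to the smallest degree of their Cartesian product. Suppose $|g|\le1$, $0<\epsilon\le\frac12$ and $N=\max(1,N_\epsilon(g))$. Then there are real $w_l,t_l,z_l$ with*

$$\Big\|g(\tilde W)-\mathcal D^{1/2}\Big[\sum_{l=1}^Mw_l\bigotimes_{j=1}^ke^{-t_l(D_j-z_lW_j)}\Big]\mathcal D^{1/2}\Big\|\le3\epsilon$$

*and $M=O\big(N(N+\log(\kappa/\epsilon))\log2\kappa\big)$. The implied constant is absolute.*

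**Proof** Let $P$ have degree at most $N$ and lie within $\epsilon$ of $g$. By Lemma 1, its coefficients have modulus at most $2\cdot44^N$.

Take equally spaced nodes $0=z_0<\dots<z_{2N}=\eta\le\frac12$. For $|x|\le1$, the function $z\mapsto(1-zx)^{-1}$ is within $2\eta^{2N+1}$ of its Taylor polynomial of degree $2N$ at these nodes. Its $a$-th coefficient is $x^a$. Lemma 1 thus provides numbers $u_i$ and an absolute constant $C\ge2$ with

$$\Big|P(x)-\sum_{i=0}^{2N}\frac{u_i}{1-z_ix}\Big|\le(C\eta)^N,\qquad\sum_i|u_i|\le(C/\eta)^N .$$

Choose $\eta=\epsilon^{1/N}/C$, so that these bounds are $\epsilon$ and $C^{2N}/\epsilon$.

Scale all edge weights so that the smallest degree of the product is 2. Then $\|\mathcal D\|=2\kappa$, and $\mathcal D-z_i\mathcal W$ has spectrum in $[1,3\kappa]$. In the identity $(I-z_i\tilde W)^{-1}=\mathcal D^{1/2}(\mathcal D-z_i\mathcal W)^{-1}\mathcal D^{1/2}$, approximate the inverse by (7) to accuracy $\epsilon^2/(2\kappa C^{2N})$. This adds at most $\epsilon$ to the total error and uses $O((N+\log(\kappa/\epsilon))\log2\kappa)$ terms per node. Each term is the exponential of a Kronecker sum, and so factorizes. ■

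## 4 Lower Bounds for Approximate Computation

Large exact rank does not exclude good approximations of low rank. We now construct graphs on which any such approximation of $K$ yields one of $\Gamma$. The principle is simple. If $F_\alpha$ are linear functionals on the matrices of a factor and $\hat K$ is a sum of $M$ Kronecker products, then the matrix $\big((F_\alpha\otimes F_{\alpha'})(\hat K)\big)_{\alpha,\alpha'}$ has rank at most $M$.

Throughout, $\ell=\log(1/\epsilon)$. Sections 4.1 to 4.3 assume only that each *entry* of $K$ is approximated to within $\epsilon$. This is weaker than approximation in operator norm.

### 4.1 Isolating a Walk

Let $g$ be analytic near 0, and define $\Gamma$ by (3) using its Taylor coefficients $c_j$.

**Lemma 2 (Isolation).** *There is $c>0$, depending on $g$, with the following property for all small $\epsilon$. Let $\Omega$ be the set of words over $\{4,6\}$ with at most $c\ell$ steps. There is a connected graph $G$ with degrees 4 and 6 such that, if $K$ on $G\square G$ is entrywise within $\epsilon$ of a sum of $M$ Kronecker products, then $\Gamma|_{\Omega\times\Omega}$ is entrywise within $\epsilon^{1/3}$ of a matrix of rank at most $M$.*

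**Proof** Label a cycle $\mathbb Z_T$, of odd length $T>2c\ell+2$, by letters 4 and 6 so that every word of $\Omega$ occurs. Let $A$ be its adjacency matrix and $D_0$ the diagonal matrix of labels. For a multiple $m$ of 4, to be chosen below, let $G$ have vertex set $\mathbb Z_T\times\mathbb Z_m\times\mathbb Z_4$. Join $(u,x,y)$ to the four vertices $(u\pm1,x\pm1,y)$. If $u$ has label 6, also join it to $(u,x,y\pm1)$. The degrees equal the labels, and $G$ is connected because $T$ is odd.

Put

$$\chi_i(x,y)=\cos\frac{2\pi(m/4-i)x}{m}\,\cos\frac{\pi y}2,\qquad\gamma_i=2\sin\frac{2\pi i}m .$$

On functions of the form $f(u)\chi_i(x,y)$, the matrices $D$ and $W$ act as $D_0$ and $\gamma_iA$. Let $K(\gamma,\gamma')$ be the kernel formed from the pairs $(D_0,\gamma A)$ and $(D_0,\gamma'A)$. Since $\chi_i(0,0)=1$, the entries of $K(\gamma_i,\gamma_{i'})$ are obtained by applying to $K$ tensor products of the functionals

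$$X\mapsto\sum_{x,y}X_{(u,0,0),(v,x,y)}\,\chi_i(x,y). \tag{8}$$

This magnifies entrywise errors by at most $16m^2$.

The matrix $\tilde W$ formed from these pairs has norm at most $\max(|\gamma|,|\gamma'|)$. Hence the entries of $K(\gamma,\gamma')$ extend holomorphically to a bidisc of radius $\rho\le1$, where they are bounded by some $B$. Both $\rho$ and $B$ depend only on $g$. Let $\omega$ occupy positions $u,\dots,u+a$ and $\omega'$ positions $u',\dots,u'+b$. These are the unique shortest walks between their ends. By Theorem 1, $\Gamma(\omega,\omega')$ is therefore the coefficient of $\gamma^a\gamma'^b$ in the entry $((u,u'),(u+a,u'+b))$.

To extract this coefficient, choose

$$\eta=44^{-4}\rho,\qquad J=\Big\lfloor\frac{\ell}{4\log44}\Big\rfloor,\qquad m=4\lceil\pi J/\eta\rceil .$$

The nodes $\gamma_0,\dots,\gamma_J$ satisfy the hypothesis of Lemma 1. At these nodes, the Taylor terms of degree above $J$ in either variable contribute at most $8B(\eta/\rho)^{J+1}\le8B\epsilon$.

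Let $F_\omega$ be the combination of the functionals (8), for $v=u+a$, with weights $w_{a,i}$. If $\hat K$ is the given approximation and $a,b\le J$, then

$$|(F_\omega\otimes F_{\omega'})(\hat K)-\Gamma(\omega,\omega')|\le44^{2J}\eta^{-a-b}(16m^2+8B)\epsilon .$$

Here $44^{2J}\le\epsilon^{-1/2}$ and $m=O(\ell)$. If $c$ is small enough, the right side is at most $\epsilon^{1/3}$ for all $a,b\le c\ell$ and all small $\epsilon$. ■

### 4.2 Hankel Matrices

Define the Hankel matrix $H_n=(c_{a+b})_{2n\le a,b\le3n}$. Each of its significant singular values forces $n$ terms.

**Theorem 4 (Hankel Bound).** *Let $g$ be analytic near 0. There is $c>0$, depending on $g$, such that the following holds for all small $\epsilon$ and $1\le n\le c\ell$. If $H_n$ has $k$ singular values of size at least $\epsilon^{1/4}$, then on $G\square G$, for some connected $G$ with degrees 4 and 6, every entrywise $\epsilon$-approximation of $K$ has at least $kn$ terms.*

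**Proof** Put $X=s+4$ and $Y=s+6$. For $0\le j<n$, let $\psi_j$ have Laplace transform $s^j/(XY)^{2n}$. Since $s=3X-2Y$ and $1=(Y-X)/2$, for each $a\in[2n,3n]$ we have

$$\frac{s^j}{(XY)^{2n}}=\frac{(3X-2Y)^j\,(XY)^{a-2n}\,\big((Y-X)/2\big)^{4n-1-a-j}}{(XY)^a}.$$

The numerator is a homogeneous polynomial of degree $a-1$, and the moduli of its coefficients sum to at most $5^n$. Each resulting monomial is the transform of a word with $a$ steps, consisting of a nonempty run of 4's followed by a nonempty run of 6's. For two such words, the square root in (3) equals $\sqrt{96}$.

Use these coefficients to combine rows and columns of $\Gamma$. The result is $\sqrt{96}\,H_n\otimes S_n$, where $S_n$ is the Gram matrix of the $\psi_j$. If $K$ has an approximation with $M$ terms, Lemma 2 places this matrix within $n(n+1)25^n\epsilon^{1/3}$, in operator norm, of a matrix of rank at most $M$.

For $P(s)=\sum_{j<n}x_js^j$, Plancherel's theorem gives

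$$x^\top S_nx=\frac1{2\pi}\int_{\mathbb R}\frac{|P(i\xi)|^2\,d\xi}{((\xi^2+16)(\xi^2+36))^{2n}}\ge\frac{629^{-2n}}{2\pi}\int_{-1}^1|P(i\xi)|^2d\xi\ge C^{-n}\|x\|^2$$

for an absolute constant $C$. The last step holds because the orthonormal Legendre polynomials of degree below $n$ have coefficients of size $e^{O(n)}$.

Thus $H_n\otimes S_n$ has $kn$ singular values of size at least $C^{-n}\epsilon^{1/4}$. For $n\le c\ell$ with $c$ small, this exceeds the perturbation, so $M\ge kn$. ■

**Corollary 2.** *If $g$ is real analytic on $[-1,1]$, then $M_\epsilon(g)$ stays bounded as $\epsilon\to0$ if and only if $g$ is a polynomial.*

Indeed, Corollary 1 covers polynomials. Otherwise $H_n\ne0$ for infinitely many $n$, and Theorem 4 gives $M_\epsilon(g)\ge n$ for each such $n$ once $\epsilon$ is small.

### 4.3 Examples of Kernels

**Theorem 5 (Standard Kernels).** *Fix $d\ge6$ and $\sigma>0$. As $\epsilon\to0$, we have $M_\epsilon=\Theta(\ell)$ for the regularized Laplacian, and $M_\epsilon=\Theta((\ell/\log\ell)^2)$ for the diffusion and inverse cosine kernels. The lower bounds hold also for entrywise error.*

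**Proof** For the regularized Laplacian put $z=\sigma^2/(1+\sigma^2)$, so that

$$K=(1-z)\,\mathcal D^{1/2}(\mathcal D-z\mathcal W)^{-1}\mathcal D^{1/2}.$$

The spectrum of $\mathcal D-z\mathcal W$ lies in $[2(1-z),4d]$, so (7) approximates its inverse with $O(\ell)$ terms. The matrix $\mathcal D^{1/2}=\sum_\delta P_\delta\otimes(\delta I+D')^{1/2}$ has at most $d$ terms. Hence $M_\epsilon=O(\ell)$. Conversely, $\|H_n\|\ge c_{4n}=(1-z)z^{4n}$, and Theorem 4 applies with $k=1$ and $n$ a small multiple of $\ell$.

For the other two kernels, $c_j=\alpha e_j\tau^j/j!$ with constants $\alpha,\tau>0$ and signs $e_j$ depending only on $j$ modulo 4. For diffusion $\tau=\sigma^2/2$ and all signs are positive. For the inverse cosine $\tau=\pi/4$ and the signs repeat $+,+,-,-$. Truncating the series gives $N_\epsilon=O(\ell/\log\ell)$, and Corollary 1 gives the upper bound.

For the lower bound let $h=\lfloor n/4\rfloor$. Restrict $H_n$ to the rows $a=2n+4i$ and columns $b=2n+j$, where $0\le i,j\le h$. The signs now depend only on the column. Apart from them, the diagonal factors $\tau^a,\tau^b$, and the scalar $\alpha/(6n)!$, we are left with the integer matrix

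$$E_{ij}=\frac{(6n)!}{(a+b)!}.$$

Multiply row $i$ by $(a+2n+h)!/(6n)!$. Column $j$ becomes a polynomial in $a$ of degree exactly $h-j$, evaluated at $h+1$ distinct points. So $E$ is nonsingular, and integrality gives $|\det E|\ge1$.

All singular values of $E$ are at most $\Lambda=(h+1)(6n)!$. Their product is at least 1, so at least half of them are at least $1/\Lambda$. It follows that $H_n$ has at least $n/8$ singular values of size at least $e^{-O(n\log n)}$. Apply Theorem 4 with $n$ a small multiple of $\ell/\log\ell$. ■

### 4.4 Kernels of Finite Smoothness

Interpolation loses a factor exponential in the degree, which is too much when $g$ has only finitely many derivatives. Here we use the following theorem of Hörmander [1973]. Let $\mu$ be smooth and real, with $\det(\partial^2\mu/\partial\xi\,\partial\xi')\ne0$ on the support of $\Phi\in C_c^\infty(\mathbb R^2\times\mathbb R^2)$. Then the integral operator with kernel $\Phi e^{iN\mu}$ has norm $O(1/N)$ on $L_2(\mathbb R^2)$.

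For odd $m\ge3$, let $G_m$ have vertex set $\mathbb Z_m^4\times\{1,2\}$ and edges

$$(x,1)\sim(x\pm\mathbf e_1,1),\qquad(x,2)\sim(x\pm\mathbf e_2,2),\ (x\pm\mathbf e_3,2),\qquad(x,1)\sim(x\pm\mathbf e_4,2).$$

This graph is connected and has degrees 4 and 6.

**Lemma 3 (Oscillating Kernels).** *There are a smooth function $\chi:\mathbb R\to[0,1]$ and $c_*>0$ such that $g_N(x)=\chi(x)\cos Nx$ satisfies the following for all large $N$. For some $m$, we have $\operatorname{rk}_{1/10}\,g_N(\tilde W)\ge c_*N^2$ on $G_m\square G_m$.*

**Proof** The Fourier transform on $\mathbb Z_m^4$ splits $D$ and $W$ into blocks

$$D_0=\begin{pmatrix}4&0\\0&6\end{pmatrix},\qquad\begin{pmatrix}2\cos\theta_1&2\cos\theta_4\\2\cos\theta_4&2\cos\theta_2+2\cos\theta_3\end{pmatrix}.$$

As $m\to\infty$, the second blocks approximate every symmetric matrix with entries in $[-2,2]$. Consider the family

$$W(\xi)=xI-(I-vv^\top),\qquad \xi=(x,\vartheta),\quad v=(\cos\vartheta,\sin\vartheta)^\top,\quad |x|\le1.$$

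Let $\tilde W(\xi,\xi')$ be the $4\times4$ matrix formed from $(D_0,W(\xi))$ and $(D_0,W(\xi'))$, and let $\mu(\xi,\xi')$ be its largest eigenvalue.

When $x=x'=0$, the Kronecker sum of $W(\xi)$ and $W(\xi')$ is negative semidefinite, with null space spanned by $v\otimes v'$. So $\mu=0$ is a simple eigenvalue for all $\vartheta,\vartheta'$. First order perturbation theory gives, at these points,

$$\partial_x\mu=\partial_{x'}\mu=\frac1{v^\top D_0v+v'^\top D_0v'}=\frac1{8+2\sin^2\vartheta+2\sin^2\vartheta'}.$$

At $\xi=\xi'=(0,\pi/4)$ we thus have $\partial_\vartheta\partial_{\vartheta'}\mu=0$ and $\partial_x\partial_{\vartheta'}\mu=\partial_\vartheta\partial_{x'}\mu=-1/50$. The mixed Hessian is nonsingular.

Choose $x_0>0$ and a small closed square $U$ around $(0,\pi/4)$ such that, near $U\times U$, the mixed Hessian is nonsingular, $|\mu|\le x_0$, and the other eigenvalues are below $-2x_0$. Let $\chi$ equal 1 on $[-x_0,x_0]$ and vanish outside $[-2x_0,2x_0]$. Then

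$$\operatorname{tr}g_N(\tilde W(\xi,\xi'))=\cos N\mu(\xi,\xi')\quad\text{on }U\times U.$$

Give $U$ the uniform probability measure. By Hörmander's theorem, the integral kernel $\cos N\mu$ has operator norm at most $C/N$. Its squared Hilbert–Schmidt norm is $\frac12+\frac12\iint\cos2N\mu$, which is at least $\frac38$ for large $N$. Its Hilbert–Schmidt distance from every kernel of rank at most $c_*N^2$, where $c_*=1/(8C^2)$, is therefore at least $\frac12$.

Suppose that $\operatorname{rk}_{1/10}\,g_N(\tilde W)<c_*N^2$ for all $m$. The trace over a pair of Fourier blocks is a tensor product of linear functionals, and it magnifies operator norm errors by at most 4. Divide $U$ into small cells and, for large $m$, assign to each cell a block close to its values of $W(\xi)$. We obtain a piecewise constant kernel of rank below $c_*N^2$ that is uniformly within $\frac4{10}+o(1)$ of $\cos N\mu$. This is a contradiction. ■

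**Theorem 6 (Finite Smoothness).** *Fix $d\ge6$ and a noninteger $\nu>1$. Every $g$ in the Hölder class $C^\nu[-1,1]$ has $M_\epsilon(g)=O(\epsilon^{-2/\nu})$. There is a positive increasing $g\in C^\nu$ with $M_\epsilon(g)=\Theta(\epsilon^{-2/\nu})$ as $\epsilon\to0$.*

For such a $g$, the regularization function $r(\lambda)=1/g(1-\lambda)$ is positive and increasing, as Smola and Kondor [2003] require.

**Proof** Jackson's theorem gives $N_\epsilon(g)=O(\epsilon^{-1/\nu})$, so the upper bound follows from Corollary 1.

For the lower bound, fix an integer $B$ with $2B^{-\nu}\le\frac1{32}$ and $50/B^2\le c_*/4$, and put

$$g(x)=2+x+\alpha\chi(x)\sum_{i\ge1}B^{-i\nu}\cos(B^ix).$$

The Weierstrass series belongs to $C^\nu$. Since $\nu>1$, the function $g$ is positive and increasing for small $\alpha>0$.

Given a small $\epsilon$, let $N=B^j$ be the largest power of $B$ with $\epsilon\le\alpha N^{-\nu}/32$. The terms with $i>j$ contribute at most $\alpha N^{-\nu}/32$. The terms with $i<j$, together with $2+x$, are within $o(N^{-\nu})$ of a polynomial of degree at most $5N/B$. To see this, replace each cosine by its Taylor polynomial of degree $4N/B$, with error at most $(e/4)^{4N/B}$, and approximate the smooth function $\chi$ in degree $N/B$.

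By (5), this polynomial takes at most $2(5N/B+2)^2\le c_*N^2/2$ terms on $G_m\square G_m$, for large $N$. Subtract it from an $\epsilon$-approximation of $g(\tilde W)$ and divide by $\alpha N^{-\nu}$. The result approximates $g_N(\tilde W)$ to within $\frac1{16}+o(1)$, uniformly in $m$, with at most $M_\epsilon(g)+c_*N^2/2$ terms. Lemma 3 gives $M_\epsilon(g)\ge c_*N^2/2=\Omega(\epsilon^{-2/\nu})$. ■

On these graphs $\mathcal D^{1/2}$ has two terms. The quadratic dependence on $N$ in Theorem 3 is therefore also necessary.

## 5 Direct Products

The **direct product** $G\times G'$ has adjacency matrix $W\otimes W'$ and degree matrix $D\otimes D'$. Its normalized adjacency matrix is a single Kronecker product, so $N_\epsilon(g)+1$ terms suffice for all factors. The remaining case is the unnormalized Laplacian

$$L=D\otimes D'-W\otimes W'.$$

Multiplying out a polynomial of degree $N$ in $L$ gives at most $2^{N+1}$ terms. This time the exponential growth cannot be avoided.

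**Theorem 7 (Direct Products).** *Fix $d\ge6$ and $\sigma>0$. Over direct products of two graphs of degree at most $d$, as $\epsilon\to0$,*

$$\sup\operatorname{rk}_\epsilon(I+\sigma^2L)^{-1}=e^{\Theta(\ell)},\qquad\sup\operatorname{rk}_\epsilon e^{-\sigma^2L/2}=e^{\Theta(\ell/\log\ell)}.$$

*The lower bounds hold for entrywise error and connected factors with degrees 4 and 6.*

**Proof** Write either kernel as $f(L)$. On $[0,2d^2]$, the two functions have $\epsilon$-approximations of degree $O(\ell)$ and $O(\ell/\log\ell)$ respectively. This gives the upper bounds.

For the lower bounds use the graph of Lemma 2. The functionals (8) now produce the entries of

$$K(\gamma,\gamma')=\frac1{2\pi i}\oint f(s)\,(s-D_0\otimes D_0+\gamma\gamma'A\otimes A)^{-1}ds,$$

for small $\gamma,\gamma'$, where the contour surrounds $[16,36]$ in the right half plane. The Neumann series shows that these entries are holomorphic and bounded on a bidisc, with radius and bound depending only on $f$. For words with $a$ steps each, the coefficient of $\gamma^a\gamma'^a$ in the entry joining their ends is

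$$\Gamma^\times(\omega,\omega')=\frac{(-1)^a}{2\pi i}\oint f(s)\prod_{j=0}^a\frac1{s-\omega_j\omega'_j}\,ds .$$

The extraction step of Lemma 2 applies unchanged. An approximation with $M$ terms thus places $\Gamma^\times$, on words with $2n\le c\ell$ letters, within $4^n\epsilon^{1/3}$ in operator norm of a matrix of rank at most $M$.

On these words $\Gamma^\times=-\frac1{2\pi i}\oint f(s)\,C(s)^{\otimes2n}ds$, where

$$C(s)=\begin{pmatrix}\frac1{s-16}&\frac1{s-24}\\[2pt]\frac1{s-24}&\frac1{s-36}\end{pmatrix},\qquad\det C(s)=\frac{4s}{(s-16)(s-24)^2(s-36)}.$$

The vector $\mathbf e_1\otimes\mathbf e_2-\mathbf e_2\otimes\mathbf e_1$ is an eigenvector of $C(s)\otimes C(s)$ with eigenvalue $\det C(s)$. Products of such vectors over perfect matchings of the $2n$ positions span a space of dimension $\frac1{n+1}\binom{2n}n\ge2^{n-1}$ [Rumer et al., 1932].

On this space $C(s)^{\otimes2n}$ is the scalar $(\det C(s))^n$. So $\Gamma^\times$ acts on it as $-4^n$ times a divided difference of $s^nf(s)$ at $4n$ nodes in $[16,36]$. By the mean value theorem, this divided difference equals

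$$\delta_n=\frac{(s^nf)^{(4n-1)}(\zeta)}{(4n-1)!}\quad\text{for some }\zeta\in[16,36].$$

Therefore $M\ge2^{n-1}$ whenever $2n\le c\ell$ and $|\delta_n|>\epsilon^{1/3}$.

For $f(s)=(1+\sigma^2s)^{-1}$, the function $s^nf$ differs from $(-\sigma^{-2})^nf$ by a polynomial of degree $n-1$. Hence $|\delta_n|\ge e^{-O(n)}$, and we may take $n$ to be a small multiple of $\ell$.

For $f(s)=e^{-\tau s}$ with $\tau=\sigma^2/2$, Leibniz's rule gives

$$|\delta_n|=\frac{e^{-\tau\zeta}\tau^{3n-1}}{(3n-1)!}\left|\sum_{i=0}^n\frac{(-\tau\zeta)^i}{i!}\prod_{j=0}^{i-1}\frac{n-j}{3n+j}\right| .$$

By dominated convergence, the sum tends to $e^{-\tau\zeta/3}$ uniformly on $[16,36]$. Hence $|\delta_n|\ge e^{-O(n\log n)}$ for large $n$, and we may take $n$ to be a small multiple of $\ell/\log\ell$. ■

## 6 Conclusions

Regularity of the factors is not needed to compose kernels on a Cartesian product. For bounded degrees, its absence squares the general bound on the number of terms. The square is attained by every polynomial of large degree, by the diffusion and inverse cosine kernels, and by some monotone kernels of finite smoothness. The regularized Laplacian avoids this cost, since it involves only one inverse of a Kronecker sum. For the unnormalized Laplacian of a direct product, even that kernel needs a number of terms growing as a power of $1/\epsilon$.

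These are worst case statements about expansions of the form (1), and particular factors may admit shorter ones. We have not determined the best dependence on the degree ratio in Theorem 3, or the rate for kernels of finite smoothness on direct products.
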